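\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs,boxedminipage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\pbDef}[3]{%
\begin{center}
\begin{boxedminipage}{0.98\columnwidth}
#1\\[5pt]
\begin{tabular}{l p{0.75\columnwidth}}
Input: & #2\\
Question: & #3
\end{tabular}
\end{boxedminipage}
\end{center}}

\begin{document}

\title{How Unequal Must Incomes Be for a Competitive\\ Equilibrium with Indivisible Objects?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that $n$ agents with non-negative additive utilities over indivisible objects always have an exact competitive equilibrium in which the incomes are within a factor $2n$ of each other and the assignment is fractionally Pareto optimal. For such assignments a factor $n-1$ does not suffice, and a factor $4n^2$ can be achieved in polynomial time. Almost equal incomes do not guarantee any equilibrium, even for three agents with identical utilities. This answers a question of Babaioff, Nisan and Talgam-Cohen. For three agents, it is NP-hard to distinguish instances that have an equilibrium with equal incomes from instances that have none with incomes within a factor $1+1/4000$. In contrast, relaxing the optimality of the bundles instead of the incomes admits an approximation scheme for every fixed number of agents.
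\end{abstract}

\maketitle

\section{Introduction}

In a competitive equilibrium with equal incomes (CEEI), all agents receive the same budget, each buys a best bundle that she can afford, and all objects are sold. With indivisible objects, CEEI is the strongest criterion on the fairness scale of Bouveret and Lema\^{\i}tre~\cite{BL}, and it need not exist. Aziz~\cite{Aziz} distinguished CEEI-DISC, where agents can deviate to discrete bundles, from CEEI-FRAC, where they can also deviate to fractional ones. He showed that existence is NP-hard to decide for both, already for identical additive utilities. Br\^anzei et al.~\cite{BHM} proved related hardness results.

Budish~\cite{Budish} proposed making the incomes slightly unequal, at the cost of clearing the market only approximately. For two additive agents, Babaioff et al.~\cite{BNT} showed that almost equal incomes give an \emph{exact} equilibrium. They asked whether the same is true for more agents~\cite[Open Problem~1]{BNT}. Segal-Halevi~\cite{SH} found four agents who have no equilibrium on a set of incomes of positive measure, but that set does not cover almost equal incomes. Barman and Krishnamurthy~\cite{BK} obtained a discrete equilibrium by changing each income by at most the largest price in the fractional equilibrium. This gives no bound on the ratio between two incomes.

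We ask how large that ratio has to be, and give the following answers for additive utilities.

\begin{itemize}
\item A ratio close to one is not enough. Three agents with identical utilities over 17 objects can fail to have an equilibrium with income ratio at most $1+1/4000$. The answer to the question of Babaioff et al.\ is negative for every $n\ge3$ (Theorem~\ref{th:none}).
\item For three agents, it is NP-hard to distinguish instances with a CEEI-DISC assignment from instances with no equilibrium of ratio at most $1+1/4000$ (Theorem~\ref{th:hard}). The earlier gap hardness of Othman et al.~\cite{OPR} concerns the market clearing error, and uses many agents with non-monotone preferences.
\item A ratio of $2n$ is always enough, whatever the utilities and the number of objects, and the assignment can be chosen fractionally Pareto optimal (Theorem~\ref{th:exists}). For fractionally Pareto optimal assignments the worst-case ratio exceeds $n-1$, so it is $\Theta(n)$ (Theorem~\ref{th:lower}). A ratio of $4n^2$ can be achieved in polynomial time (Theorem~\ref{th:poly}).
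\end{itemize}

To our knowledge, Theorem~\ref{th:exists} is the first guarantee of an exact equilibrium with an income ratio that depends only on the number of agents. We do not determine whether the ratio must grow with $n$ when fractional Pareto optimality is not required.

Finally, we show that it matters which condition of CEEI-DISC is relaxed. For fixed $n$ and $\varepsilon$, one can in polynomial time either rule out CEEI-DISC or clear the market at exactly equal incomes with bundles that are optimal up to a factor $1+\varepsilon$ (Theorem~\ref{th:scheme}).

\section{Preliminaries}

An instance consists of agents $N=\{1,\dots,n\}$, a finite set $O$ of objects, and rational utilities $u_i(o)\ge0$ written in binary. Every object has positive utility for some agent, and every agent has positive utility for some object. A \emph{bundle} is a subset of $O$. Utilities, prices and all other functions on objects are extended additively to bundles, and linearly to fractional bundles. An \emph{assignment} $X=(X_1,\dots,X_n)$ is a partition of $O$ into possibly empty bundles.

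An \emph{equilibrium} consists of an assignment $X$, prices $p\ge0$ and incomes $b_1,\dots,b_n>0$ such that for every agent $i$ and bundle $S$,
\[
p(X_i)\le b_i
\qquad\text{and}\qquad
u_i(S)>u_i(X_i)\ \Longrightarrow\ p(S)>b_i .
\]
Its \emph{income ratio} is $\max_i b_i/\min_i b_i$. An assignment is CEEI-DISC if it belongs to an equilibrium of ratio one. Copies of an object may have different prices. Income may be left unspent, although an agent with a non-empty bundle can always be made to spend it by raising the price of one of her objects.

An assignment is \emph{fractionally Pareto optimal} (fPO) if no fractional assignment Pareto dominates it. Positive prices $q$ \emph{linearly support} $X$ if there are $\beta_1,\dots,\beta_n>0$ such that
\[
\beta_iu_i(o)\le q(o)\quad\text{for all $i$ and $o$, with equality if $o\in X_i$.}
\]
In that case $X$ maximizes $\sum_i\beta_iu_i$ over all fractional assignments, so it is fPO. CEEI-FRAC is the special case in which all the amounts $q(X_i)$ are equal.

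\section{Almost Equal Incomes}\label{sec:almost}

Both results of this section use a collection of weighted objects from Table~\ref{tab:coll}. Each collection has four types of objects and total weight $3W$. The \emph{count vector} of a bundle lists how many objects of each type it contains. The count vectors $S_1,\dots,S_4$ all have weight $W$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc|cccc}
\toprule
&\multicolumn{4}{c|}{Collection I, $W=91$}&\multicolumn{4}{c}{Collection II, $W=83$}\\
type&1&2&3&4&1&2&3&4\\
\midrule
weight&13&15&18&19&11&12&17&20\\
copies&5&4&4&4&6&6&3&3\\
\midrule
$S_1$&3&1&1&1&6&0&1&0\\
$S_2$&1&4&1&0&1&6&0&0\\
$S_3$&0&0&4&1&0&1&3&1\\
$S_4$&0&1&0&4&1&1&0&3\\
\bottomrule
\end{tabular}
\caption{The two collections.}
\label{tab:coll}
\end{table}

We use three properties that can be read from the table.
\begin{itemize}
\item[(P1)] In Collection~I, $3S_1+S_2+S_3+S_4$ is twice the vector of copies. In Collection~II, the vector of copies is $3R$ for $R=(2,2,1,1)$, and $S_1+S_2+S_3+S_4=4R$.
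\item[(P2)] In each column of the matrix $(S_{lt})$, the diagonal entry exceeds the sum of the other entries by at least $2$.
\item[(P3)] Each column of this matrix contains an entry $1$.
\end{itemize}

By (P1), the bundles of these four kinds partition the collection fractionally. They cannot do so integrally. Gaps of this kind are familiar from the cutting stock problem~\cite{Marcotte}.

\begin{lemma}\label{lem:split}
Collection~I cannot be split into three bundles of weight $91$. In Collection~II, the count vectors of weight $83$ are exactly $S_1,\dots,S_4$ and $R$, and in every split into three bundles of weight $83$ all three have count vector $R$.
\end{lemma}
\begin{proof}
Let $(k_1,k_2,k_3,k_4)$ be the count vector of a bundle of weight $W$.

In Collection~I, four objects weigh at most $76$ and seven weigh at least $95$. So the bundle has five or six objects. With five objects, $6k_1+4k_2+k_3=4$, which gives $S_3$ or $S_4$. With six objects, $2k_2+5k_3+6k_4=13$, which gives $S_1$ or $S_2$. A split of the 17 objects would need bundles of both sizes. But $S_3$ uses all objects of type~3, and both $S_1$ and $S_2$ need one. Also, $S_4$ leaves no object of type~4 for $S_1$, and only three objects of type~2 for $S_2$.

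In Collection~II, the non-negative values of $83-17k_3-20k_4$ for $k_4=0,1,2,3$ are
\[
83,66,49,32;\qquad 63,46,29,12;\qquad 43,26,9;\qquad 23,6 .
\]
The number $11k_1+12k_2$ lies in $[11k,12k]$ for $k=k_1+k_2$. Only $83,66,46,12,23$ lie in such an interval, and they give $S_2,S_1,R,S_3,S_4$ respectively. Now $S_l$ uses all objects of type $l$, so it fits together with neither $R$ nor a second $S_l$. For $k\ne l$, the table shows that $S_k$ contains type $l$ or $S_l$ contains type $k$. So $S_l$ does not fit together with $S_k$ either.
\end{proof}

The next lemma shows that almost equal incomes force exactly equal weights. An agent with too little weight wants every bundle of weight $W$, and this makes the prices almost proportional to the weights.

\begin{lemma}\label{lem:rigid}
Let $n\ge3$. Suppose that $O$ consists of one of the two collections, $n-3$ further objects of weight $W$, and any number of objects of weight zero. Suppose that every agent strictly prefers a heavier bundle to a lighter one. Then in every equilibrium with income ratio at most $1+\frac1{2000(n-1)}$, every agent receives weight exactly $W$.
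\end{lemma}
\begin{proof}
Write $w$ for the weights and put $\eta=1/2000$. The total weight is $nW$. If the claim fails, then one agent receives weight at most $W-1$ and another receives weight at least $W+1$. Scale prices and incomes so that the first agent has income $1$. Then every bundle of weight $W$ costs more than $1$, and the incomes sum to at most $n+\eta$. Hence the collection costs at most $3+\eta$.

Call $x(o)=p(o)-w(o)/W$ the \emph{excess} of $o$. Bundles of weight $W$ have positive excess, objects outside the collection have non-negative excess, and the collection has excess at most $\eta$. Let $\overline x_t$ and $\underline x_t$ be the average and the minimum excess of an object of type $t$.

The number $\sigma_l=\sum_tS_{lt}\overline x_t$ is the average excess of the subsets of the collection with count vector $S_l$. So $\sigma_l>0$, and (P1) gives $\sum_l\sigma_l\le2\eta$. By (P2),
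\[
2\eta\ \ge\ \sum_l|\sigma_l|\ \ge\ \sum_l\Big(S_{ll}|\overline x_l|-\sum_{t\ne l}S_{lt}|\overline x_t|\Big)\ \ge\ 2\sum_t|\overline x_t| .
\]
Next, fix a cheapest copy of each type that occurs exactly once in $S_l$, and average over the choices for the other types. This average excess is also positive, so
\[
\sum_{t:\,S_{lt}=1}(\overline x_t-\underline x_t)<\sigma_l .
\]
Summing over $l$ and using (P3) gives $\sum_t(\overline x_t-\underline x_t)\le2\eta$. Therefore $\sum_t|\underline x_t|\le3\eta$.

No type has more than six copies, so every bundle has excess at least $-18\eta$. The bundle of the second agent then costs at least $1+\frac1{91}-18\eta>1+\eta$, which exceeds her income.
\end{proof}

We can now answer the question of Babaioff et al.~\cite{BNT}.

\begin{theorem}\label{th:none}
For every $n\ge3$, there is an instance with $n$ agents, $n+14$ objects and identical positive utilities that has no equilibrium with income ratio at most $1+\frac1{2000(n-1)}$. The same holds for all utility profiles sufficiently close to it.
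\end{theorem}
\begin{proof}
Take Collection~I and $n-3$ objects of weight $91$, and let the utilities equal the weights. In this profile and all sufficiently close ones, heavier bundles are strictly preferred. By Lemma~\ref{lem:rigid}, such an equilibrium gives weight $91$ to every agent. Each object of weight $91$ is then a bundle by itself, and the other three agents split Collection~I evenly. This contradicts Lemma~\ref{lem:split}.
\end{proof}

In particular, the theorem covers profiles with no indifference between bundles, as assumed in~\cite{BNT}. Next we show that the hardness of CEEI-DISC persists when the incomes may vary by a constant factor.

\begin{theorem}\label{th:hard}
For three agents, two of whom have identical utilities, it is NP-hard to distinguish instances that have a CEEI-DISC assignment from instances that have no equilibrium with income ratio at most $1+1/4000$.
\end{theorem}
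\begin{proof}
As in~\cite{Aziz}, the source of hardness is a weakly NP-complete problem~\cite{GJ}.

\pbDef{\textsc{Partition}}{Positive integers $a_1,\dots,a_r$ that sum to $2A$.}{Do some of them sum to $A$?}

The objects are Collection~II and $r$ \emph{number objects} of weight zero. Put $d_l=S_l-R$. By (P1), $d_1+d_2+d_3+d_4=0$. By (P2) the vectors $S_l$ are linearly independent, so up to scaling this is the only linear dependence among the $d_l$. Hence we can compute $v,v',y\in\mathbb Q^4$ with the following inner products, since each row sums to zero.
\[
\begin{array}{l|rrrr}
&d_1&d_2&d_3&d_4\\ \hline
v&3A&3A&-5A&-A\\
v'&0&0&A&-A\\
y&2A&2A&2A&-6A
\end{array}
\]
Let $K=6(\|v\|_1+\|v'\|_1+\|y\|_1)+2A+1$, and let $w_t$ be the weight of type $t$. Agents $1$ and $2$ have utility $Kw_t+v_t$ for type $t$ and utility $a_j$ for the $j$th number object. Agent~$3$ has utility $Kw_t+v'_t$ for type $t$ and utility zero for the number objects. By the choice of $K$, heavier bundles are strictly preferred.

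Suppose first that the \textsc{Partition} instance has a solution. Give every agent count vector $R$, and give each of agents $1$ and $2$ number objects worth $A$. Price type $t$ at $Kw_t+y_t$ and the $j$th number object at $a_j$. Let $P$ be the price of $R$, and give every agent income $P+A$. All agents can afford their bundles. Bundles of weight below $83$ are worse for everyone, and bundles of weight above $83$ are unaffordable. By Lemma~\ref{lem:split}, three cases remain.
\begin{itemize}
\item A bundle with count vector $S_1$, $S_2$ or $S_3$ costs at least $P+2A$.
\item A bundle with count vector $S_4$ is not strictly better for any agent, even if it contains all number objects.
\item A bundle with count vector $R$ can be strictly better only if its number objects are worth more than $A$. It then costs more than $P+A$.
\end{itemize}
So the assignment is CEEI-DISC.

Suppose now that there is no solution, and let $(X,p,b)$ be an equilibrium of ratio at most $1+1/4000$. By Lemmas~\ref{lem:split} and~\ref{lem:rigid}, every agent has count vector $R$. One of agents $1$ and $2$, say agent~$1$, has number objects worth less than $A$.

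We form subsets $Y_1,\dots,Y_4$ of the collection with count vectors $S_1,\dots,S_4$. The set $Y_t$ takes all $3R_t$ copies of type $t$. By (P1), the other three sets together need exactly $R_t$ copies of that type. We distribute among them the $R_t$ copies held by agent~$1$. Finally, we add all number objects to $Y_4$. Then
\[
\sum_{l=1}^4p(Y_l)\ \le\ p(O)+p(X_1)\ \le\ 2b_1+b_2+b_3 .
\]
However, agent~$1$ strictly prefers both $Y_1$ and $Y_4$ to her bundle, agent~$2$ strictly prefers $Y_2$, and agent~$3$ strictly prefers $Y_3$. So the sum on the left exceeds $2b_1+b_2+b_3$, a contradiction.
\end{proof}

\section{Bounded Income Ratio}\label{sec:bounded}

No bound on the income ratio is possible if agents may deviate to fractional bundles. Consider two identical agents and two objects worth $1$ and $M$. Linearly supporting prices are proportional to the utilities, so the ratio is at least $M$. For deviations to discrete bundles, we show that the prices of expensive objects can be compressed.

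Suppose that $q$ linearly supports an assignment $X$ whose bundles are all non-empty. Let $g_i$ be a most expensive object of $X_i$, and write
\[
e_i=q(X_i)-q(g_i),\qquad E=\sum_{i\in N}e_i,\qquad \mu=\min_{i\in N}q(X_i).
\]

\begin{lemma}\label{lem:compress}
For every $T>E$, the assignment $X$ belongs to an equilibrium in which all incomes are at least $\min\{\mu,T\}$ and less than $2T$. For rational $q$ and $T$, the prices and incomes can be computed in polynomial time.
\end{lemma}
\begin{proof}
Number the agents so that $q(g_1)\le\dots\le q(g_n)$. Define ceilings by $c_1=T$ and $c_{i+1}=c_i+e_i+(T-E)/n$, so that $c_{n+1}=2T$. Starting from $D_0=0$, define new prices and \emph{discounts} by
\[
p(g_i)=\min\{q(g_i)-D_{i-1},\,c_i\},\qquad D_i=q(g_i)-p(g_i).
\]
All other objects keep their prices. Let $b_i=p(X_i)$.

The discounts $D_i$ are non-decreasing. So are the prices $p(g_i)$, because both terms in the minimum are at least $p(g_{i-1})$. In particular, all prices are positive. We also have
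\begin{equation}\label{eq:income}
b_i\le c_i+e_i<c_{i+1}\le2T .
\end{equation}
If $D_l>D_k$ for some $k\ge0$, then $D_i>D_{i-1}$ for some $i$ with $k<i\le l$, and for this $i$ we have $p(g_i)=c_i$. Hence
\begin{equation}\label{eq:jump}
D_l>D_k\ \Longrightarrow\ p(g_l)\ge c_{k+1}.
\end{equation}
Taking $k=0$ shows that every object with a positive discount costs at least $T$. So each income either equals $q(X_i)$ or is at least $T$, which proves the lower bound.

Let $S$ be a bundle with $p(S)\le b_k$. Since $b_k<2T$, it contains at most one object with a positive discount. By \eqref{eq:income} and \eqref{eq:jump}, that discount is at most $D_k$. Therefore
\[
\beta_ku_k(S)\le q(S)\le p(S)+D_k\le b_k+D_k=q(X_k)=\beta_ku_k(X_k).\qedhere
\]
\end{proof}

To apply the lemma, we add a \emph{dummy object} for each agent $i$. Only agent $i$ has positive utility for it, and this utility is smaller than every positive difference between her utilities for two original bundles. (After scaling the utilities to integers, $1/2$ will do.) A linearly supported assignment gives every dummy to its agent.

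If such an assignment belongs to an equilibrium, then deleting the dummies leaves an equilibrium with the same incomes. Indeed, an original bundle that is strictly better than $X_i$ without the dummy is also strictly better than $X_i$ with it. The assignment also remains linearly supported, and hence fPO. So it suffices to treat instances with dummies.

The next lemma gives the property called price envy-freeness up to one good, which was introduced by Barman et al.~\cite{BKV} and obtained in exact form by Garg and Murhekar~\cite{GM}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:balanced}
Every instance with dummies has a linearly supported assignment with $q(X_i)\ge1$ and $e_i\le1$ for all $i\in N$.
\end{lemma}
\begin{proof}
For $\beta\in\mathbb R_{>0}^n$ put $q(o)=\max_i\beta_iu_i(o)$. Let $G_\beta$ be the bipartite graph that joins each object to the agents attaining this maximum. Call $\beta$ \emph{feasible} if some assignment $X$ along the edges of $G_\beta$ has $\beta_iu_i(X_i)\ge1$ for all $i$. The reciprocals of the dummy utilities form a feasible vector. Every feasible vector satisfies $\beta_i\ge1/u_i(O)$, and the feasible set is closed. So we can choose a feasible $\beta$ that minimizes $\sum_i\beta_i$, together with its assignment $X$.

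Let $U_i$ be the set of objects adjacent only to agent $i$, and call all other objects \emph{shared}. Then $q(U_i)\le1$. Otherwise we could hand the shared objects of agent $i$ to other neighbours and decrease $\beta_i$ slightly.

Assume first that $G_\beta$ is a forest. Root each tree at an agent, and process the agents from the root downwards. Agent $i$ keeps $U_i$, and keeps her parent object if she currently holds it. She then keeps further objects of $X_i$, one at a time, as long as the total price kept is below $1$. Each remaining object is a shared child of $i$, and she passes it to one of its children.

When agent $i$ is processed she still holds all of $X_i$, so she ends with total price at least $1$. If she keeps no shared object, her total is at most $1$. Otherwise, removing the last shared object that she kept leaves a total of at most $1$. In both cases $e_i\le1$.

In general, a cycle in $G_\beta$ forces the two alternating products of utilities along it to be equal. Arbitrarily small perturbations of the positive utilities rule out all such equalities. Apply the argument to a sequence of perturbations tending to zero. The resulting vectors $\beta$ are bounded above and bounded away from zero, by the bounds in the first paragraph. Along a subsequence they converge and the final assignment is constant. All required conditions are closed, so they hold in the limit.
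\end{proof}

\begin{theorem}\label{th:exists}
Every instance with $n$ agents has an equilibrium with an fPO assignment and income ratio less than $2n$.
\end{theorem}
\begin{proof}
Add dummies and take the assignment from Lemma~\ref{lem:balanced}. Then $e_i\le\mu$ for all $i$, and the inequality is strict for an agent with $q(X_i)=\mu$. So $E<n\mu$. Lemma~\ref{lem:compress} with $T=n\mu$ gives incomes in $[\mu,2n\mu)$.
\end{proof}

The linear dependence on $n$ cannot be improved for fPO assignments.

\begin{theorem}\label{th:lower}
For every $n\ge2$, there is an instance with $n$ agents and positive utilities in which every equilibrium with an fPO assignment has income ratio greater than $n-1$.
\end{theorem}
\begin{proof}
There are $n$ disjoint sets $B_1,\dots,B_n$, each of $n$ \emph{small} objects. Agent $i$ has utility $2n+1$ for each object of $B_i$ and utility $2n$ for each other small object. Let $M$ be an agent's utility for all small objects together. There are also $n-1$ \emph{large} objects, and the $k$th is worth $2^kM$ to every agent. So each large object is worth more than all less valuable objects together.

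Consider an equilibrium with an fPO assignment. An agent $i$ who holds a large object must hold all of $B_i$. Otherwise she could obtain a missing object of $B_i$ in exchange for a fraction of her large object worth $2n+\frac12$, and both parties would gain.

Rename the holders of large objects $1,\dots,h$, in increasing order of their best objects, and rename the sets $B_i$ accordingly. The other $n-h\ge1$ agents share at most $n(n-h)$ small objects, so one of them has at most $n$. Scale her income to $b_0=1$. She strictly prefers any large object, and any $n+1$ small objects, to her bundle. Each of these bundles therefore costs more than $1$.

Let agent $i\le h$ hold $k_i$ large objects. Her best object costs more than $b_{i-1}$. We have just seen this for $i=1$, and for $i>1$ agent $i-1$ prefers that object to her whole bundle. Hence $b_i>b_{i-1}+(k_i-1)+p(B_i)$. Summing over $i$ gives
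\[
b_h>1+(n-1-h)+p(B_1\cup\dots\cup B_h).
\]
The union has $hn\ge(h-1)(n+1)$ objects, so it costs at least $h-1$. Thus $b_h>n-1$.
\end{proof}

For an efficient algorithm, we replace Lemma~\ref{lem:balanced} by the spending-restricted equilibrium of Cole and Gkatzelis.

\begin{fact}[\cite{CG}]\label{fact:sr}
Suppose that the agents can be matched to distinct objects for which they have positive utility. Then one can compute in polynomial time positive prices $q$ and a spending of each agent on each object with the following properties. Each agent $i$ spends $1$ in total, and spends only on objects that maximize $u_i(o)/q(o)$. The total spending on object $o$ is $\min\{1,q(o)\}$. The agent--object pairs with positive spending form a forest.
\end{fact}

\begin{theorem}\label{th:poly}
An equilibrium with an fPO assignment and income ratio less than $4n^2$ can be computed in polynomial time.
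\end{theorem}
\begin{proof}
Add dummies and apply Fact~\ref{fact:sr}. Every assignment along the edges of the forest is linearly supported by $q$. We follow the rounding and the counting argument of~\cite{CG}.

Root each tree at an agent. In a first step, give to its parent every object that has no child or has price at most $1/2$. Regard each remaining object as a \emph{link} between its parent and a child who spends the most on it. The links divide the agents into trees.

Consider such a tree, with $k$ agents and $k-1$ links. Its agents spend only on its links, on objects that they received in the first step, and on the parent object of its top agent. The last amount is at most $1/2$, since that object either has price at most $1/2$ or has another child who spends at least as much on it. So the objects received in the first step cost at least $k-(k-1)-\frac12=\frac12$. Some agent of the tree has therefore received total price at least $1/(2k)$. Give every other agent the first link on her path to this agent. Links cost more than $1/2$, so $\mu\ge1/(2n)$.

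If an agent receives an object of price above $1$ in the first step, then she spends everything on it and receives nothing else. So no agent holds two objects of price above $1$. The spending on every object other than $g_1,\dots,g_n$ thus equals its price, which gives $E<n$. Lemma~\ref{lem:compress} with $T=n$ gives incomes in $[1/(2n),2n)$.
\end{proof}

\section{Approximate CEEI-DISC}

We now keep the incomes equal. An assignment $X$ with prices $p\ge0$ is an \emph{$\varepsilon$-CEEI-DISC} if every agent $i$ has $p(X_i)\le1$, and $u_i(S)\le(1+\varepsilon)u_i(X_i)$ for every bundle $S$ with $p(S)\le1$. This relaxation avoids the hardness of Theorem~\ref{th:hard}. The proof separates large from small objects, as is standard in approximation schemes for scheduling~\cite{HS}.

\begin{theorem}\label{th:scheme}
For fixed $n$ and $\varepsilon\in(0,1)$, one can in polynomial time either compute an $\varepsilon$-CEEI-DISC or correctly report that no CEEI-DISC assignment exists. The degree of the polynomial does not depend on $n$ or $\varepsilon$.
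\end{theorem}
\begin{proof}
Scale the utilities so that $u_i(O)=1$, and put $\theta=1/\lceil14n/\varepsilon\rceil$. The \emph{size} of an object is $s(o)=\sum_iu_i(o)$, so $s(O)=n$. Its \emph{class} is the vector $(u_i(o)/s(o))_{i\in N}$, rounded down to multiples of $\theta/n$. There are at most $L=(n/\theta+1)^n$ classes. Call an object \emph{small} if its size is at most $\kappa=\theta/(2nL)$, and \emph{large} otherwise. There are at most $n/\kappa$ large objects. The rounding changes the utility of a fractional bundle by at most $\theta$, which gives the following property.
\begin{itemize}
\item[($*$)] Suppose that fractional bundles $\varphi$ and $\psi$ agree on the large objects, and that in each class the small objects of $\varphi$ have total size at most that of $\psi$. Then $u_i(\varphi)\le u_i(\psi)+\theta$ for all $i$.
\end{itemize}

The algorithm tries all choices of an owner for each large object and of an integer $z_{k\tau}\in[0,n/\kappa]$ for each agent $k$ and class $\tau$. It greedily forms disjoint \emph{lots} $Y_{k\tau}$ of small objects of class $\tau$ with $(z_{k\tau}-1)\kappa\le s(Y_{k\tau})\le z_{k\tau}\kappa$. Agent $k$ receives her large objects and her lots. Leftover objects go to agent~$1$ at price zero. Call this assignment $Y$. The choice is discarded if the lots cannot be formed, if the leftovers have total size above $\theta$, or if $u_i(Y_i)<1/(2n)$ for some $i$.

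Otherwise we seek a non-negative price for each large object and each non-empty lot. The price of a lot is divided among its objects in proportion to size. A \emph{grid bundle} consists of some large objects and a uniform fraction from $\{0,\theta,2\theta,\dots,1\}$ of each lot. For every $i$ we require $p(Y_i)\le1$, and $p(\varphi)>1$ for every grid bundle $\varphi$ with $u_i(\varphi)>u_i(Y_i)+4\theta$. The number of choices and the size of this linear system depend only on $n$ and $\varepsilon$. The algorithm returns any solution that it finds.

\emph{A solution is an $\varepsilon$-CEEI-DISC.} Let $p(S)\le1$. Delete the leftovers from $S$. Replace the part of $S$ in each lot by the uniform fraction of that lot with the same size. Round these fractions down to the grid. None of the three steps raises the price, and each loses utility at most $\theta$, the second by ($*$). Hence $u_i(S)\le u_i(Y_i)+7\theta\le(1+\varepsilon)u_i(Y_i)$.

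\emph{A solution is found if a CEEI-DISC assignment $X$ exists.} Let $p^*$ be its prices at unit incomes, and let $X_{k\tau}$ be the set of small objects of class $\tau$ in $X_k$. Choose the owners as in $X$, and choose $z_{k\tau}=\lfloor s(X_{k\tau})/\kappa\rfloor$. The greedy step succeeds, and
\[
s(X_{k\tau})-2\kappa\le s(Y_{k\tau})\le s(X_{k\tau}).
\]
So the leftovers have size at most $2\kappa nL=\theta$, and ($*$) gives $u_i(Y_i)\ge u_i(X_i)-2\theta$. Since $X$ is envy-free, $u_i(X_i)\ge1/n$, and the choice is not discarded.

Price the large objects by $p^*$ and each non-empty lot $Y_{k\tau}$ at $p^*(X_{k\tau})$. Then $p(Y_i)\le1$. Let $\varphi$ be a grid bundle with $p(\varphi)\le1$. Obtain $\psi$ by replacing the fraction of each non-empty lot $Y_{k\tau}$ with the same fraction of $X_{k\tau}$, so that $p^*(\psi)\le1$. With the large objects of $\psi$ fixed, the best affordable choice of small objects is a fractional knapsack problem. It has an optimum with at most one fractional object. Dropping that object leaves an affordable discrete bundle, so $u_i(\psi)\le u_i(X_i)+\kappa$. By ($*$),
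\[
u_i(\varphi)\le u_i(X_i)+2\theta\le u_i(Y_i)+4\theta .
\]
So these prices solve the system.
\end{proof}

\end{document}
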